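\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\dfc}{\mathrm{def}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Ws}{W^{\mathrm{s}}}

\title{Approximate Profile Maximum Likelihood with\\ Sublogarithmic Loss per Distinct Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized polynomial time algorithm that, for every profile of length $n$ with $k$ distinct frequencies, computes an $\exp(-k(\log n)^{3/4+o(1)})$-approximate profile maximum likelihood (PML) distribution. This improves the $\exp(-O(k\log n))$ guarantee of Anari, Charikar, Shiragur and Sidford for every $k$. We also obtain the factor $\exp(-O(k\log 2k))$, which does not depend on $n$, in time $k^{O(k)}\mathrm{poly}(n)$. Both algorithms optimize the determinant-like correction that the convex relaxation of PML leaves out. The main tool is a local, quantitative form of the uniqueness of the maximum likelihood Poisson mixture, which lets a dynamic program split the profile using only $n^{o(1)}$ states per cut.
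\end{abstract}

\section{Introduction}\label{sec:intro}
Entropy, support size and distance to uniformity are \emph{symmetric} properties: they do not change when the domain is relabeled. Profile maximum likelihood \cite{OSSVZ04} estimates all of them by one rule. It finds the distribution under which the observed multiset of frequencies is most probable, and evaluates the property there. The rule is sample optimal in wide ranges of accuracy, even with an approximate maximizer \cite{ADOS17,HO19,HS21}.

The objective is a matrix permanent, and efficient algorithms maximize it only up to a factor $e^{-\Delta}$. We call $\Delta$ the \emph{loss}. Polynomial time algorithms with loss $\widetilde O(n^{2/3})$ and $O(\sqrt n\log n)$ were given in \cite{CSS19a} and \cite{ACSS21}. Anari, Charikar, Shiragur and Sidford \cite{ACSS20} then proved the instance based bound $O(k\log n)$, where $k$ is the number of distinct frequencies. To our knowledge, no better dependence on $k$ has been published.

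The factor $\log n$ has a concrete source. These algorithms solve a convex relaxation that ignores Stirling-type factors, one for each distinct frequency. When every frequency is shared by $n^{\Omega(1)}$ symbols, each factor can be a power of $n$, and its size depends on the candidate distribution. In this paper we identify these factors and show how to optimize them together with the relaxation. This lowers the loss per distinct frequency from $\log n$ to $(\log n)^{3/4+o(1)}$ on all profiles, and to $O(\log 2k)$ when $k$ is small.

\paragraph{Notation and basic definitions:}
The \emph{profile} $\phi$ of a sequence of length $n$ lists its distinct nonzero frequencies $m_1<\dots<m_k$ and the number $\phi_j$ of symbols with frequency $m_j$. We write $\bbP(p,\phi)$ for the probability that $n$ independent samples from $p$ have profile $\phi$. The domain is given, and may be finite or countable. A distribution $p$ has loss at most $\Delta$, or is an \emph{$e^{-\Delta}$-approximate PML distribution}, if $\bbP(p,\phi)\ge e^{-\Delta}\sup_{p'}\bbP(p',\phi)$.

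Logarithms are natural. We assume that $n$ exceeds an absolute constant, since otherwise the empirical distribution has loss $O(1)$. Throughout,
\[
\ell=\log n,\qquad w=\sqrt{10\ell},\qquad P=\lfloor\sqrt\ell/\log\ell\rfloor .
\]
Thus $e^{-w^2}=n^{-10}$, $\ell^{O(P)}=e^{O(w)}$ and $e^{O(wP)}=n^{o(1)}$. We write $|h|$ for the sum of the entries of $h$, and $\KL(p\|a)=\sum_jp_j\log(p_j/a_j)$. The function $d(a,b)=a\log(a/b)-a+b$ is jointly convex and subadditive, and
\begin{equation}\label{eq:d}
(\sqrt a-\sqrt b)^2\le d(a,b)\le (a-b)^2/b,\qquad |a-b|\le 2\sqrt{a\,d(a,b)}+d(a,b).
\end{equation}

\paragraph{Paper organization:}
Section~\ref{sec:results} states the results. Section~\ref{sec:convex} sets up the relaxation and two corrections to it. Sections~\ref{sec:main} and~\ref{sec:small} give the two algorithms. The proofs not given there are in the appendices.

\section{Results}\label{sec:results}
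Our algorithms are randomized and succeed with probability at least $1-1/n$.

\paragraph{Distinct frequencies:}
The main result holds for every profile.
\begin{theorem}[Approximate PML]\label{thm:main}
Given a profile of length $n$ with $k$ distinct frequencies, one can compute in time polynomial in $n$ an
\[
\exp\big(-O\big(k\,(\log n)^{3/4}(\log\log n)^{3/2}\big)\big)\text{-approximate PML distribution.}
\]
\end{theorem}

\paragraph{Few distinct frequencies:}
If the running time may depend exponentially on $k$, then $\log n$ can be replaced by $\log 2k$.
\begin{theorem}[Loss independent of $n$]\label{thm:small}
An $\exp(-O(k\log 2k))$-approximate PML distribution can be computed in time $k^{O(k)}\mathrm{poly}(n)$. This time is polynomial when $k=O(\log n/\log\log n)$.
\end{theorem}
For constant $k$ this is a constant factor approximation, where \cite{ACSS20} gives $n^{-O(1)}$.

\paragraph{Consequences:}
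The second part of the next corollary concerns the range of frequencies on which the PseudoPML entropy estimator \cite{CSS19b,HO19} calls a PML solver.
\begin{cor}\label{cor}
In polynomial time one can achieve (a) loss $O(k^{7/4}\log^3 2k)$ on every profile, and (b) loss $O(k(\log\log n)^3)$ on every profile whose frequencies are all $O(\log n)$.
\end{cor}
We do not know whether loss $O(k)$ is possible in polynomial time on all profiles. The polynomials in our running times are large, and we make no claim of practicality.

\subsection{Related work}
The closest work is \cite{ACSS20}. Charikar, Jiang, Shiragur and Sidford \cite{CJSS22} later simplified its rounding and obtained loss $O(\min(k,r)\log n)$ against distributions whose probabilities come from a prescribed grid of size $r$. Against all distributions their bound is again $O(k\log n)$. Heuristic algorithms appear in \cite{OSSVZ04,Von14,PJW17}.

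We use several known ideas. Our convex program is a Poissonized form of the one in \cite{CSS19a,ACSS21}. Its optimum is the nonparametric maximum likelihood Poisson mixture, whose relation to PML is discussed in \cite{HNSW25}. The optimality conditions for this mixture, and the proof of its uniqueness by counting zeros, are classical \cite{Lin83,LR93}. Lemma~\ref{lem:tree} is a coarse but uniform analogue of McCullagh's determinantal approximation to the permanent \cite{McC14}. Its proof extracts one variable at a time, following Gurvits \cite{Gur08}. The nodes in Lemma~\ref{lem:nodes} are weighted Fekete points, a standard device in approximation theory.

\subsection{Overview of techniques}
After a change of weights, the PML objective is the probability that independent items land in $k$ columns with prescribed counts. The relaxation captures the large deviation part of this probability. We show that what remains is, up to $(2k)^{O(k)}$, a product over a spanning tree on the columns. Guessing the tree and the magnitudes of its factors leaves a convex program. This gives Theorem~\ref{thm:small}.

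For large $k$ we place frequency $m$ at position $\sqrt m$ and cut the line into blocks. Where frequencies are close together, the correction is nearly determined and no guessing is needed. Where they are far apart, we want blocks small enough for the guessing above. The obstacle is that up to $P$ columns are shared across a cut, and they can be divided in $n^{\Theta(P)}$ ways.

We prove that at a suitable cut all nearly optimal divisions lie in $n^{o(1)}$ small boxes. A robust count of zeros matches the points where the dual constraint is nearly tight to distinct nearby frequencies. This yields a linear system with a large determinant, which every nearly optimal solution approximately satisfies. A volume argument then counts the boxes.

\section{Convex Relaxation to PML and Its Corrections}\label{sec:convex}
We may assume that the domain has size $N\le n^2$. Indeed, hashing a larger domain at random into $n^2$ symbols preserves the profile of any sequence with probability at least $1/2$. Hence some hashed distribution keeps half the likelihood. If some symbols are unseen, we include $0$ among the frequencies, which increases $k$ by one. Then $|\phi|=N$. We call the indices $j$ \emph{columns}.

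\paragraph{Rates and weights:}
A \emph{rate} $\lambda\ge0$ has \emph{position} $x=\sqrt\lambda$, and column $j$ has position $\xi_j=\sqrt{m_j}$. We regard functions and measures of the rate as functions and measures of the position when convenient. Let $K_j(\lambda)=e^{-d(m_j,\lambda)}$, a constant multiple of $e^{-\lambda}\lambda^{m_j}$. Let $G^\circ$ maximize $\sum_j\phi_j\log\int K_j\,dG$ over measures $G$ of mass $N$ on the rates $[0,n]$. Put
\[
y_j=\frac{\phi_j}{\int K_j\,dG^\circ},\qquad q_j=y_jK_j,\qquad U=1-\sum_jq_j,\qquad f_j(G)=\int q_j\,dG .
\]
Moving $G^\circ$ towards a point mass shows that $U\ge0$ on $[0,n]$. Consequently
\[
y_j\le1,\qquad q_j(x)\le y_je^{-(x-\xi_j)^2},\qquad f_j(G^\circ)=\phi_j,\qquad \textstyle\int U\,dG^\circ=0 .
\]
A measure $G$ of mass $N$ falls short of the maximum by exactly $\int U\,dG+\sum_jd(\phi_j,f_j(G))$. So solving this concave program to accuracy $n^{-8}$ on a polynomially fine grid gives $y$ to relative accuracy $O(n^{-4})$. Such an error changes our objective values by $o(1)$, and we treat $y$ as known. All convex programs below have polynomial size and are solved to inverse polynomial accuracy by the ellipsoid method.

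\paragraph{Items:}
Let $\bR=\{1/N,2/N,\dots,n\}$. An \emph{item} is a convex combination of the vectors $q(\lambda)=(q_j(\lambda))_j$ with $\lambda\in\bR$. It is \emph{pure} if it is one of these vectors. Let $h\ge0$ be an integer vector and $a$ a list of $|h|$ items. An \emph{assignment} sends each item $i$ to a column $j(i)$, with $h_j$ items sent to column $j$. Its weight is $\prod_ia_{i,j(i)}$, and $W(a;h)$ is the total weight of all assignments.

For pure items, an assignment is \emph{short} if $d(m_{j(i)},\lambda_i)\le w^2$ for all $i$. Each item is then within distance $w$ of its column in position. Let $\Ws(a;h)$ be the weight of the short assignments. Both $W$ and $\Ws$ are supermultiplicative when lists are concatenated and their vectors $h$ added. Let $\OPT$ be the maximum of $W(a;\phi)$ over pure lists.

\begin{lemma}\label{lem:basic}
(i) Given any $N$ items $a$, one can compute in randomized polynomial time a distribution with loss at most $\log(\OPT/W(a;\phi))+O(1)$.
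(ii) An optimal pure list has $\Ws(a;\phi)\ge\OPT/2$.
(iii) $\OPT\ge e^{-O(k\ell)}$.
\end{lemma}

\paragraph{Tables:}
A \emph{table} is a nonnegative matrix $X$ in which each row $r$ is labeled by a rate $\lambda_r\in\bR$ and by a column called its \emph{home}. The relaxation minimizes the convex function
\[
\cost(X)=\sum_{r,j}X_{rj}\log\frac{X_{rj}}{|X_r|\,q_j(\lambda_r)}
\]
subject to given column sums. For any positive numbers $g_r$,
\begin{equation}\label{eq:cost}
\cost(X)\le\sum_rg_rU(\lambda_r)+\sum_{r,j}d\big(X_{rj},g_rq_j(\lambda_r)\big),\quad\text{with equality for }g_r=|X_r|,
\end{equation}
because the two sides differ by $\sum_rd(|X_r|,g_r)$.

Given $a$ and $h$, minimize $\sum_i\log\langle a_i,z\rangle-\sum_jh_j\log z_j$ over nonnegative $z$ with the same support as $h$. Items have positive entries, so the minimum is attained. There the probability vectors $p_{ij}=a_{ij}z_j/\langle a_i,z\rangle$ sum to $h$. We call $p$ the \emph{tilt} of $a$. Let each item $i$ choose a column independently according to $p_i$, and let $H$ be the vector of counts. The weight of each assignment is its probability times $\exp(-\sum_i\KL(p_i\|a_i))$, so
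\begin{equation}\label{eq:tilt}
W(a;h)=\exp\Big(-\sum_i\KL(p_i\|a_i)\Big)\Pr[H=h].
\end{equation}
If $a$ is pure, its tilt is a table $X$ with $\cost(X)=\sum_i\KL(p_i\|a_i)$. By \eqref{eq:cost} and the subadditivity of $d$, the counting measure $G$ of its rates satisfies
\begin{equation}\label{eq:def}
\int U\,dG+\sum_jd(h_j,f_j(G))\le\cost(X)\le-\log W(a;h).
\end{equation}

\paragraph{Corrections:}
The next lemma evaluates the last factor of \eqref{eq:tilt}.
\begin{lemma}[Tree formula]\label{lem:tree}
Let $p_1,p_2,\dots$ be finitely many probability vectors on $\kappa$ columns whose sum $h$ is integral. Let $T$ be a maximum spanning tree on the columns for the weights $c_{jj'}=\sum_ip_{ij}p_{ij'}$. Then
\[
\Big|\log\Pr[H=h]+\tfrac12\sum_{e\in T}\log(1+c_e)\Big|=O(\kappa\log2\kappa).
\]
\end{lemma}
A \emph{pattern} $\pi$ on a set $B$ of $\kappa$ columns is a spanning tree of $B$ with a power of two $u_e\in[1,2N]$ on each edge. There are $(\kappa\ell)^{O(\kappa)}$ patterns. Put $\pen(\pi)=\frac12\sum_e\log u_e$. Deleting $e$ splits $B$ into two sides. The \emph{flux} of a table across $e$ is the sum of the entries whose column and home are on different sides. A table \emph{obeys} $\pi$ if its flux across each $e$ is at most $u_e$. These are linear constraints.

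\begin{lemma}[Pattern correction]\label{lem:pattern}
Let $h$ be an integer vector supported in $B$, and let $\kappa=|B|$.
\begin{enumerate}
\item[(a)] The tilt $X$ of any pure list $a$, with suitable homes, obeys a pattern $\pi$ such that
\[\cost(X)+\pen(\pi)\le-\log W(a;h)+O(\kappa\log2\kappa).\]
\item[(b)] Given a pattern $\pi$ and a table $X$ with column sums $h$ and fluxes at most $2u_e+\kappa$, one can compute items $a$ with $-\log W(a;h)\le\cost(X)+\pen(\pi)+O(\kappa\log2\kappa)$.
\end{enumerate}
\end{lemma}

The second correction needs no guessing. A \emph{gap} is the difference between two consecutive column positions. For a set $B$ of consecutive columns, let $\len(B)$ be the sum of $\min(g,w)$ over its gaps $g$.
\begin{lemma}[Flat correction]\label{lem:flat}
Let $h$ be an integer vector supported in such a set $B$, and let $s(h)=\frac12\sum_{h_j>0}\log h_j$.
\begin{enumerate}
\item[(a)] The tilt $X$ of any pure list $a$ satisfies
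\[\cost(X)+s(h)\le-\log\Ws(a;h)+O\big(|B|+w\,\len(B)\log\ell+\ell\log^2\ell\big).\]
\item[(b)] Given a table $X$ with column sums $h$, one can compute items $a$ with $-\log W(a;h)\le\cost(X)+s(h)+|B|$.
\end{enumerate}
\end{lemma}
These four lemmas are proved in Appendix~\ref{app:convex}.

\section{Algorithm and Proof of Theorem~\ref{thm:main}}\label{sec:main}
Assume $k\ge P^2$, since otherwise Theorem~\ref{thm:small} applies. Group the columns, in order, into \emph{windows} of $P$ columns. The last window may be smaller. The \emph{hull} of a window is the interval between its extreme positions. A window is \emph{sparse} if it has $P$ columns, all its positions are at least $\ell$, and the squares of its gaps sum to at least $40w^2$. The \emph{deficiency} of a measure $G$ on a window $\cW$ is the convex function
\[
\dfc_\cW(G)=\int_{\mathrm{hull}(\cW)}U\,dG+\sum_{j\in\cW}d(\phi_j,f_j(G)).
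\]

A \emph{site} of $\cW$ is a multiple $t$ of $1/n$ in its hull, at distance more than $w$ from both ends. Sites of different windows are more than $2w$ apart. Let $J_t\subseteq\cW$ be the set of columns within distance $w$ of $t$.

A \emph{box} at $t$ assigns to each $j\in J_t$ an interval $[\nu_j,\nu_j+1]\cdot\sqrt{\phi_j}/\ell$, with an integer $0\le\nu_j\le\ell\sqrt{\phi_j}$. This interval guesses how much of column $j$ is served from the left of $t$. The box is \emph{plausible} if some measure $G$ of mass $N$ on $\bR$ with $\dfc_\cW(G)\le\ell^3$ has $\int_{x<t}q_j\,dG$ within $4\ell^3\sqrt{\phi_j}$ of the $j$th interval for all $j\in J_t$.

A \emph{cut} is a site together with a box. We add dummy cuts at $\pm\infty$, with $J_t$ empty. Two cuts $t<t'$ define a \emph{block}, whose column set $B$ consists of the columns with positions in $[t-w,t'+w]$. A table on $B$ is \emph{admissible} if its column sums $h_j\in[0,\phi_j]$ satisfy the following conditions:
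\begin{itemize}
\item for $j\in J_{t'}$, the value $h_j$ lies in the interval guessed at $t'$;
\item for $j\in J_t$, the value $\phi_j-h_j$ lies in the interval guessed at $t$;
\item for all other $j\in B$, $h_j=\phi_j$.
\end{itemize}
The \emph{price} of the block is the least value of $\cost(X)$ plus a penalty, over admissible $X$. The penalty may always be $\frac12\sum_{j\in B}\log\phi_j$. If $|B|\le P^2$, it may instead be $\pen(\pi)$ for any pattern that $X$ obeys. Computing a price takes $\ell^{O(P^2)}=n^{o(1)}$ convex programs.

\begin{algorithm}[H]
\caption{Approximate PML}\label{alg}
\begin{algorithmic}[1]
\State For each sparse window, find one site and a list of at most $n$ boxes that contains all plausible boxes at that site.
\State Compute the price of the block between every two listed or dummy cuts at different sites.
\State Find a sequence of cuts from $-\infty$ to $+\infty$ with least total price $\Pi$.
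\State Turn the tables of its blocks into $N$ items.
\State Return the distribution given by Lemma~\ref{lem:basic}(i).
\end{algorithmic}
\end{algorithm}

The next three lemmas concern Steps 1, 3 and 4. We prove the first in Section~\ref{sec:boxes} and the others in Appendix~\ref{app:main}.

\begin{lemma}[Few boxes]\label{lem:boxes}
Every sparse window $\cW$ has a site $t$ such that the vectors
\[
\Big(\phi_j^{-1/2}\int_{x<t}q_j\,dG\Big)_{j\in J_t},\qquad G\text{ of mass $N$ with }\dfc_\cW(G)\le2\ell^3,
\]
can be covered by $e^{O(wP)}$ unit cubes.
\end{lemma}

\begin{lemma}[A cheap sequence]\label{lem:path}
In Step 3, $\Pi\le-\log\OPT+O(k\ell\log\ell/\sqrt P)$.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
Step 4 can be carried out in polynomial time so that $-\log W(a;\phi)\le\Pi+O(\Pi/\ell+k\log\ell)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Step 1 we try every site and build its boxes one coordinate at a time. We test each partial box by minimizing $\dfc_\cW$ under its linear constraints. The test accepts when the minimum is at most $\ell^3$ and rejects when it exceeds $2\ell^3$. We abandon a site if more than $n$ partial boxes of one length are accepted. For the site of Lemma~\ref{lem:boxes}, their number is at most $e^{O(wP)}\ell^{O(P)}=n^{o(1)}$. So Step 1 succeeds in polynomial time. Step 3 is a shortest path computation.

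Lemmas~\ref{lem:path} and~\ref{lem:basic}(iii) give $\Pi=O(k\ell)$. By Lemmas~\ref{lem:path}, \ref{lem:round} and~\ref{lem:basic}(i), the loss is $O(k\ell\log\ell/\sqrt P)=O(k\ell^{3/4}\log^{3/2}\ell)$.
\end{proof}

\subsection{Counting zeros and proof of Lemma~\ref{lem:boxes}}\label{sec:boxes}
If $\cW$ has a gap longer than $3w$, a site near its midpoint has $J_t$ empty, and we are done. So assume that all its gaps are at most $3w$. The hull then has length at most $3Pw=o(\ell)$. Let $I$ be the closed interval left after removing length $w+1$ from each end of the hull.

Let $\sigma\ge\ell$ be the first position of $\cW$, and put
\[
\theta=\sigma\log(\lambda/\sigma^2),\qquad \mu_j=(m_j-\sigma^2)/\sigma,\qquad A(\theta)=\lambda-\sigma\theta .
\]
Then $q_j$ is a constant multiple of $e^{\mu_j\theta-A(\theta)}$. Derivatives are taken in $\theta$, and distances refer to positions. On the hull, $d\theta/dx=2+o(1)$. Moreover $\theta$, $A'=(\lambda-\sigma^2)/\sigma$ and the $\mu_j$ with $j\in\cW$ lie in $[0,\ell]$. Also $A''=1+A'/\sigma\in[1,2]$, and all higher derivatives of $A$ lie in $[0,2]$. Hence on the hull, for every column $j$,
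\begin{equation}\label{eq:der}
|q_j^{(s)}|\le(\ell+|x-\xi_j|)^{O(P)}q_j\qquad(s\le2P).
\end{equation}
For $j\in\cW$ the factor is $e^{O(w)}$. Write $V(\cdot)$ for the product of the pairwise absolute differences of a finite set of numbers.

\begin{lemma}[Nodes]\label{lem:nodes}
For some $0\le r\le P$ there are distinct nodes $\Theta=\{\theta_1,\dots,\theta_r\}$ in $I$ and distinct columns $i_1,\dots,i_r\in\cW$ such that:
\begin{enumerate}
\item[(a)] node $\theta_a$ is within distance $O(\sqrt w)$ of column $i_a$;
\item[(b)] $\prod_a|\theta-\theta_a|\le e^{O(w)}\sqrt{U(\theta)+n^{-10}}$ on $I$;
\item[(c)] $|\det(q_{i_b}(\theta_a))_{a,b}|\ge e^{-O(wP)}V(\Theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varepsilon=e^{-Cw}$ and $D=\sqrt{2Cw}$ for a large constant $C$. Until $C$ is fixed, implied constants do not depend on it. Choose $S\subseteq\cW$ to maximize $V(\mu_S)\prod_{i\in S}(y_i/\varepsilon)$. Comparison with $S\cup\{j\}$ and with the empty set gives
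\begin{equation}\label{eq:S}
y_j\prod_{i\in S}|\mu_j-\mu_i|\le\varepsilon\quad(j\in\cW),\qquad V(\mu_S)\prod_{i\in S}y_i\ge\varepsilon^P .
\end{equation}

\emph{A bound on zeros.} Let $Z$ be an interval contained in the $1$-neighborhood of $I$. Let $S'$ be the set of columns of $S$ within distance $D+1$ of $Z$, and let $s=|S'|$. Let $g$ be a polynomial whose derivatives of orders $0,\dots,2P$ are at most $\varepsilon e^{O(w)}$ in absolute value on $Z$. We claim that $U-g$ has at most $2s$ zeros in $Z$.

Put $v=A'$ and consider the operators
\[
L_1=\prod_{i\in S'}\Big(\frac d{d\theta}+v-\mu_i\Big),\qquad L_2=\Big(\frac d{dv}\Big)^s=\Big(\frac1{A''}\frac d{d\theta}\Big)^s .
\]
Since $dv/d\theta=1+v/\sigma$, the function $L_11$ is a monic polynomial of degree $s$ in $v$. So $L_2L_11=s!\ge1$. Also $L_1q_j=\prod_{i\in S'}(\mu_j-\mu_i)\,q_j$. We bound $|L_2L_1q_j|$ on $Z$ using \eqref{eq:der}.

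If $j\in\cW$ is within distance $D$ of $Z$, then $|\mu_j-\mu_i|\ge1$ for $i\in S\setminus S'$, and \eqref{eq:S} gives the bound $\varepsilon e^{O(w)}$. For any other $j$, at a point at distance $u$ from $\xi_j$, the bound is $(\ell+u)^{O(P)}e^{-u^2}\le e^{O(w)-u^2/2}$. This is at most $\varepsilon e^{O(w)}$ for $j\in\cW$, where $u\ge D$. It is at most $n^{-5}e^{O(w)}$ for the at most $n$ columns outside $\cW$, where $u\ge w$.

Therefore $L_2L_1(U-g)\ge1-\varepsilon e^{O(w)}$ on $Z$, which is positive for large $C$. Each of the $2s$ first order factors is a derivative composed with multiplications by positive functions. By Rolle's theorem each lowers the number of zeros by at most one. The claim follows.

\emph{Choice of nodes.} Let $\widetilde U=U+n^{-10}>0$. Among sets $\Theta$ of at most $P+1$ points of $I$, choose one that maximizes $V(\Theta)\prod_{\theta\in\Theta}\varepsilon\,\widetilde U(\theta)^{-1/2}$. Take any $b\ge1$ consecutive nodes, with extreme values $\alpha\le\beta$. Let $\chi$ be the monic polynomial with these $b$ roots. Removing a node does not increase the objective, so $\widetilde U^{1/2}\le\varepsilon\ell^P|\chi'|$ at each of these nodes. Hence the function
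\[
\widetilde U(\theta)-2\varepsilon^2\ell^{2P}\chi'(\theta)^2(\theta-\alpha+1)(\beta+1-\theta)
\]
is negative at the $b$ nodes. It is positive at $\alpha-1$, at $\beta+1$, and at the root of $\chi'$ between any two neighboring nodes. So it has at least $2b$ zeros. Fix $C$ so that the claim applies to it. Then at least $b$ columns of $S$ lie within distance $D+2$ of the interval spanned by these nodes.

In particular $r=|\Theta|\le P$. One more node may therefore be added, and maximality gives (b).

For any set of nodes, the union of their $(D+2)$-neighborhoods splits into disjoint intervals, and the count above applies to each interval. By Hall's theorem, the nodes can be matched to distinct columns $i_a\in S$ within distance $D+2$. This is (a).

\emph{The determinant.} Let $\mu=(\mu_{i_1},\dots,\mu_{i_r})$. The Harish-Chandra--Itzykson--Zuber formula \cite{HC57,IZ80} states that
\[
|\det(e^{\theta_a\mu_{i_b}})|=\frac{V(\Theta)V(\mu)}{\prod_{a<r}a!}\;\E\exp\mathrm{tr}\big(\mathrm{diag}(\theta_a)\,Y\,\mathrm{diag}(\mu_{i_a})\,Y^*\big),
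\]
where $Y$ is a Haar distributed $r\times r$ unitary matrix. The unitary group has an $\ell^{-3}$-net of size at most $(3\ell^3)^{2r^2}$ in operator norm. So $Y$ is within $\ell^{-3}$ of the identity with probability at least $e^{-O(wP)}$. On that event the trace is $\sum_a\theta_a\mu_{i_a}+O(1)$. Restoring the row and column factors gives
\[
|\det(q_{i_b}(\theta_a))|\ge e^{-O(wP)}V(\Theta)V(\mu)\prod_aq_{i_a}(\theta_a).
\]
By (a) and \eqref{eq:d}, $q_{i_a}(\theta_a)\ge y_{i_a}e^{-O(w)}$. By \eqref{eq:S}, $V(\mu)\prod_ay_{i_a}\ge\varepsilon^P\ell^{-P^2}$. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boxes}]
Let $G$ be any measure as in the statement. Write $f_j=f_j(G)$ and $\delta=G-G^\circ$. By \eqref{eq:d}, $|f_j-\phi_j|=O(\ell^3\sqrt{\phi_j})$ for $j\in\cW$. None of the choices below depends on $G$.

\emph{A weight that localizes the problem.} Let $\tau(x)$ be the sum of $g^2$ over the gaps $g$ of $\cW$ whose midpoints lie to the left of $x$. The gaps with midpoints between $x$ and $\xi_j$ have total length at most $2|x-\xi_j|$. So
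\begin{equation}\label{eq:tau}
|\tau(x)-\tau(\xi_j)|\le4(x-\xi_j)^2\qquad(j\in\cW).
\end{equation}
The function $\tau$ rises by at least $40w^2$, in steps of at most $9w^2$. So at some column $j_0$ it is at least $15w^2$ from both of its extreme values.

Let $*$ be the column of $\cW$ that maximizes $\phi_j\exp(-|\tau(\xi_j)-\tau(\xi_{j_0})|/8)$. Then $|\tau(\xi_*)-\tau(\xi_{j_0})|\le8\log N\le2w^2$. Define
\[
\omega(x)=\exp(-|\tau(x)-\tau(\xi_*)|/8),\qquad\omega_j=\omega(\xi_j).
\]
The choice of $*$ and \eqref{eq:tau} give, for $j\in\cW$,
\begin{equation}\label{eq:omega}
\omega_j\phi_j\le\phi_*,\qquad e^{-(x-\xi_j)^2/2}\le\omega(x)/\omega_j\le e^{(x-\xi_j)^2/2}.
\end{equation}
For $x\notin I$, the value $\tau(x)$ is within $5w^2$ of an extreme value, and hence at least $8w^2$ from $\tau(\xi_*)$. So $\omega(x)\le n^{-10}$ and $|x-\xi_*|\ge\sqrt2\,w$ outside $I$.

For $x\in I$, the columns at distance more than $\sqrt{\log4P}$ contribute at most $1/2$ to $U+\sum_jq_j=1$. By \eqref{eq:omega}, it follows that $\omega\le2U+4\sqrt P\sum_{j\in\cW}\omega_jq_j$ on $I$. Integrating, and then using Cauchy--Schwarz and $\int U\,dG^\circ=0$, we get
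\begin{equation}\label{eq:noise}
\int\omega\,dG=O(\ell^5\phi_*),\qquad\int_I\omega\sqrt{U+n^{-10}}\;d|\delta|=O(\ell^4\sqrt{\phi_*}).
\end{equation}

\emph{The site.} The first bound in \eqref{eq:noise} also holds for $G^\circ$, and $q_*(x)\le e^{-(x-\xi_*)^2/2}\omega(x)$. So positions more than $\sqrt w$ from $\xi_*$ contribute $o(\phi_*)$ to $\phi_*=\int q_*\,dG^\circ$. Hence some unit interval within distance $\sqrt w$ of $\xi_*$ has $G^\circ$-mass at least $\phi_*/\ell$. In this interval choose a multiple $t$ of $1/n$ at distance at least $1/\ell$ from all nodes. It is at distance more than $w$ from the complement of $I$, so it is a site.

For $j\in J_t$, the function $\log q_j$ varies by $O(w)$ on the unit interval. So $\phi_j\ge e^{-O(w)}\phi_*q_j(t)$. As $q_j\le1$,
\begin{equation}\label{eq:peak}
q_j(t)\sqrt{\phi_*}\le e^{O(w)}\sqrt{\phi_j}\qquad(j\in J_t).
\end{equation}

\emph{Coordinates for $\delta$.} Split $I$ into $O(\ell)$ intervals $Q$ of length at most $2$. Choose the splitting points to include $t$ and to be at distance at least $1/\ell$ from all nodes. Put $\omega_Q=\inf_Q\omega$. Number the nodes in increasing order.

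For a node $\theta_a\in Q$, let $q_j[a]$ be the divided difference of $q_j$ at the nodes of $Q$ up to and including $\theta_a$. Define
\[
z_a=\frac{\omega_Q}{\sqrt{\phi_*}}\int_Q\ \prod_{\theta_b\in Q,\ b<a}(\theta-\theta_b)\,d\delta .
\]
Let $j\in\cW$. By \eqref{eq:der}, $|q_j[a]|\le e^{O(w)}\sup_Qq_j$. Newton interpolation of $q_j$ at the nodes of $Q$ has error at most $e^{O(w)}\sup_Qq_j\prod_{\theta_a\in Q}|\theta-\theta_a|$ on $Q$. Every other node is at least $1/\ell$ away. So by Lemma~\ref{lem:nodes}(b), the last product is at most $e^{O(w)}\sqrt{U+n^{-10}}$. With \eqref{eq:noise} this gives
\begin{equation}\label{eq:newton}
\int_Qq_j\,d\delta=\frac{\sqrt{\phi_*}}{\omega_Q}\Big(\sum_{\theta_a\in Q}q_j[a]\,z_a+\rho_{jQ}\Big),\qquad|\rho_{jQ}|\le e^{O(w)}\sup_Qq_j .
\end{equation}

\emph{The vector $z$ lies in a small ellipsoid.} Define the $r\times r$ matrix $M_{ba}=\omega_{i_b}q_{i_b}[a]/\omega_{Q(a)}$, where $Q(a)$ is the interval containing $\theta_a$. For $x,x'\in Q$ we have $(x'-\xi_j)^2/2\le(x-\xi_j)^2+4$. So \eqref{eq:omega} gives $\omega_j\sup_Qq_j\le e^4\omega_Q$, and the entries of $M$ are at most $e^{O(w)}$ in absolute value.

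Sum \eqref{eq:newton} over $Q$ for $j=i_b$, and multiply by $\omega_j/\sqrt{\phi_*}$. Outside $I$ we have $\omega_jq_j\le n^{-10}$, and $\omega_j|f_j-\phi_j|=O(\ell^3\sqrt{\phi_*})$. Hence $\|Mz\|_2\le R$ for some $R=e^{O(w)}$, which we may take to be at least $\|M\|$. Further,
\[
|\det M|=\frac{|\det(q_{i_b}(\theta_a))|}{\prod_QV(\Theta\cap Q)}\prod_a\frac{\omega_{i_a}}{\omega_{Q(a)}}\ge e^{-O(wP)} .
\]
For the first factor we used Lemma~\ref{lem:nodes}(c) and the separation of nodes in different intervals. For the second we used Lemma~\ref{lem:nodes}(a) and \eqref{eq:omega}.

The ellipsoid $\{\|Mz\|_2\le R\}$ thus has all semiaxes at least $1$, and their product is at most $e^{O(wP)}$. It can be covered by $e^{O(wP)}$ unit balls.

\emph{The vector $z$ nearly determines the box.} Fix $j\in J_t$, and consider a side of $t$ that does not contain $\xi_j$ in its interior. For a rate $\lambda=x^2$ on that side,
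\[
d(m_j,\lambda)-d(m_j,t^2)-d(t^2,\lambda)=(m_j-t^2)\log(t^2/\lambda)\ge0 .
\]
So $q_j(x)\le q_j(t)e^{-(x-t)^2}$ there. Since $|t-\xi_*|=O(\sqrt w)$, \eqref{eq:omega} gives $\sup_Qq_j/\omega_Q\le e^{O(w)}q_j(t)$ for each $Q$ on that side. The part of that side outside $I$ contributes $o(1)$ to $\int q_j\,d\delta$.

By \eqref{eq:peak} and \eqref{eq:newton}, the integral $\phi_j^{-1/2}\int q_j\,d\delta$ over that side is within $e^{O(w)}$ of a fixed linear form in $z$, with coefficients at most $e^{O(w)}$. The same holds for the other side, because the two integrals add up to $\phi_j^{-1/2}(f_j-\phi_j)=O(\ell^3)$.

Each unit ball of values of $z$ therefore confines the vector in the statement to a cube of side $e^{O(w)}$, in dimension at most $P$. Such a cube is covered by $e^{O(wP)}$ unit cubes.
\end{proof}

\section{Algorithm and Proof of Theorem~\ref{thm:small}}\label{sec:small}
This section uses only Section~\ref{sec:convex}.

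\begin{proof}[Proof of Theorem~\ref{thm:small}]
For each pattern $\pi$ on all the columns, minimize $\cost(X)+\pen(\pi)$ over tables that obey $\pi$ and have column sums $\phi$. By Lemma~\ref{lem:pattern}(a), the least value found is at most $-\log\OPT+O(k\log2k)$. Apply Lemmas~\ref{lem:pattern}(b) and~\ref{lem:basic}(i) to the best table. The running time is $(k\ell)^{O(k)}\mathrm{poly}(n)$. This is $k^{O(k)}\mathrm{poly}(n)$, because $\ell^k\le\max(k^{2k},\ell^{\sqrt\ell})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $k\le\ell/\log\ell$, use Theorem~\ref{thm:small}. Otherwise $\ell=O(k\log k)$, and (a) follows from Theorem~\ref{thm:main}.

For (b), the set $B$ of all columns has $|B|=O(\ell)$ and $\len(B)=O(w)$. Minimize $\cost$ with column sums $\phi$, and apply Lemmas~\ref{lem:flat} and~\ref{lem:basic}. The loss is $O(\ell\log^2\ell)=O(k\log^3\ell)$.
\end{proof}

\appendix
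\section{Remaining Proofs from Section~\ref{sec:convex}}\label{app:convex}

\subsection{Proof of Lemma~\ref{lem:basic}}
(i) For a distribution $p$ and real rates $\lambda=sp$, the total weight of the assignments is $c_\phi e^{-s}s^n\bbP(p,\phi)$, where $c_\phi$ does not depend on $p$ or $s$. So normalizing rates that are optimal up to a factor $e^{-\Delta}$ gives loss at most $\Delta$. Lowering a rate above $n$ to $n$ only increases the weights. Rounding all rates up into $\bR$ loses at most a factor $(e^{1/N})^N=e$.

It remains to make the items pure. The quantity $W(a;\phi)\prod_j\phi_j!$ is the permanent of a nonnegative $N\times N$ matrix. By \cite{JSV04}, it can be estimated within a factor $1\pm\eta$, with failure probability $\gamma$, in time polynomial in the input size, $1/\eta$ and $\log(1/\gamma)$. It is linear in each item, so some pure replacement of a given item does not decrease it. Replace the items one at a time by the best pure item according to estimates with $\eta=1/(4N)$. The total loss is $O(1)$.

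(ii) Let $W'$ be the total weight for the list without item $i$, with $\phi_j$ lowered by one. The assignments that send $i$ to $j$ have weight $y_jK_j(\lambda_i)W'$. Replacing $\lambda_i$ by $\max(m_j,1/N)$ shows that $y_jW'\le e\,\OPT$. So the assignments that are not short have weight at most $eNk\,n^{-10}\OPT\le\OPT/2$.

(iii) Round $G^\circ$ up into $\bR$, and let every item be the resulting average of $q$. Its entries are at least $e^{-1/N}\phi_j/N$. Stirling's formula gives $W\ge e^{-1}\prod_j(e\sqrt{\phi_j})^{-1}$. By linearity some pure list does at least as well. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}
Root $T$, and number the other vertices $1,\dots,\kappa-1$ so that children precede parents. Let $C_j$ be the subtree of $j$, and let $c_j$ be the weight of the edge above $j$. Put $\Omega_j=\prod_{b\le j}(1+c_b)^{-1/2}$. Let $E_j$ be the event that $H_b=h_b$ for all $b\le j$. Equivalently, the totals $H(C_b)$ and $h(C_b)$ agree for all $b\le j$.

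\emph{Upper bound.} For any real vector $t$,
\[
\Big|\sum_bp_{ib}e^{\mathrm{i}t_b}\Big|\le\exp\Big(-\sum_{b<b'}p_{ib}p_{ib'}\big(1-\cos(t_b-t_{b'})\big)\Big).
\]
Apply Fourier inversion to $(H(C_b))_{b\le j}$ and keep only the terms of tree edges. This gives
\begin{equation}\label{eq:fourier}
\Pr[E_j]\le\prod_{b\le j}\frac1{2\pi}\int_{-\pi}^{\pi}e^{-c_b(1-\cos s)}\,ds\le e^{O(\kappa)}\Omega_j .
\end{equation}
The case $j=\kappa-1$ is the upper bound. This argument uses neither that $h$ is the mean nor that $T$ is maximal.

\emph{Lower bound.} Since $T$ is maximal, $\mathrm{Var}\,H(C_j)=\sum_{b\in C_j,\,b'\notin C_j}c_{bb'}\le\kappa^2c_j$. Put
\[
Y_j=\frac{H(C_j)-h(C_j)}{\kappa\sqrt{1+c_j}} .
\]
Then $\E e^{\pm Y_j}\le e$. Reweighting by $e^{\pm Y_j}$ keeps the items independent and changes each $p_{ib}$ by a factor of at most $e$. So \eqref{eq:fourier}, applied to the two reweighted laws, gives
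\begin{equation}\label{eq:mgf}
\E\big[e^{|Y_j|}1_{E_{j-1}}\big]\le e^{O(\kappa)}\Omega_{j-1}.
\end{equation}

Let $\Delta_j$ be the least relative entropy, with respect to the law of $H$, of a law supported on $E_j$ with mean $h$. Then $\Delta_0=0$ and $\Delta_{\kappa-1}=-\log\Pr[H=h]$. By convex duality,
\[
-\Delta_j=\inf_v\log\E[e^{\langle v,H-h\rangle}1_{E_j}].
\]
Suppose that $\Delta_{j-1}$ is finite and is attained by the law $\nu$. Fix $v$, and let
\[
\alpha_m=\E\big[e^{\langle v,H-h\rangle}1_{E_{j-1}}1_{H_j=m}\big].
\]
The polynomial $\prod_i\langle p_i,z\rangle$ is stable: it has no zero with all coordinates in the open upper half plane. Differentiation and substitution of real numbers preserve stability or give zero \cite{Wag11}. So $\sum_m\alpha_mz^m$ has only real roots, and $(\alpha_m)$ is log-concave with no internal zeros. Jensen's inequality, followed by the Gibbs variational principle for each conditional law $\nu(\cdot\mid H_j=m)$, gives
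\[
\log\alpha_{h_j}\ge\E_\nu\log\alpha_{H_j}\ge-\Delta_{j-1}-\Ent_\nu(H_j),
\]
where $\Ent$ is Shannon entropy. Hence $\Delta_j\le\Delta_{j-1}+\Ent_\nu(H_j)$.

Put $x_j=\Delta_j+\log\Omega_j$. The Gibbs principle and \eqref{eq:mgf} give $\E_\nu|Y_j|\le x_{j-1}+O(\kappa)$. On $E_{j-1}$ we have $H_j-h_j=\kappa\sqrt{1+c_j}\,Y_j$. An integer random variable with mean absolute value $u$ has entropy at most $\log(1+u)+O(1)$. Therefore
\[
x_j\le x_{j-1}+\log\big(x_{j-1}+O(\kappa)\big)+\log\kappa+O(1).
\]
By induction $x_j=O(j\log2\kappa)$, which is the lower bound. \qed

\subsection{Proof of Lemma~\ref{lem:pattern}}
(a) Let the home of row $i$ be a column that maximizes $p_{ij}$, and let $T$ be the tree of Lemma~\ref{lem:tree}. The home has probability at least $1/\kappa$. So if $C$ is one side of $e\in T$, the flux across $e$ is at most $\kappa\sum_ip_i(C)(1-p_i(C))\le\kappa^3c_e$. We can thus take $u_e\le2\kappa^3(1+c_e)$. Now apply \eqref{eq:tilt} and Lemma~\ref{lem:tree}. Rows with the same rate and home are equal, and merging them changes neither cost nor flux.

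(b) Sort the rows by home. Cut their total mass into $|h|$ consecutive slices of mass one, splitting rows proportionally where needed. Let $p_i$ be the sum of slice $i$. Let $a_i$ be the average of $q(\lambda_r)$ over the slice, weighted by mass. By convexity, $\sum_i\KL(p_i\|a_i)\le\cost(X)$. Give each slice the home of one of its rows. At most $\kappa$ slices mix homes, so $p$ has fluxes at most $2u_e+2\kappa$.

Let $p'$ be the tilt of $a$, with the same homes, and let $\Xi=\sum_i\KL(p_i\|p'_i)\ge0$. The matrices $p$ and $p'$ have the same row and column sums, and $\log(p'_{ij}/a_{ij})$ is a row term plus a column term. Hence
\[
\sum_i\KL(p'_i\|a_i)=\sum_i\KL(p_i\|a_i)-\Xi .
\]
Also $\Xi=\sum_{i,j}d(p_{ij},p'_{ij})$. By subadditivity and \eqref{eq:d}, $p'$ has fluxes at most $u'_e=4u_e+4\kappa+2\Xi$.

Let $T'$ be a maximum spanning tree for the weights $c'$ of $p'$. A pair of columns separated by a pattern edge $e$ has weight at most $u'_e$. So for any $s$, the edges of $T'$ with weight above $s$ stay within the components formed by the pattern edges with $u'_e>s$. They are therefore no more numerous than those pattern edges. It follows that $\prod_{e\in T'}(1+c'_e)\le\prod_e(1+u'_e)$. By \eqref{eq:tilt} and Lemma~\ref{lem:tree},
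\[
-\log W(a;h)\le\cost(X)+\pen(\pi)+\tfrac\kappa2\log(5+4\kappa+2\Xi)-\Xi+O(\kappa\log2\kappa).
\]
The two terms that involve $\Xi$ sum to at most $O(\kappa\log2\kappa)$. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}
(b) Let $G$ put mass $|X_r|$ at $\lambda_r$, and let every item be $(f_j(G)/|h|)_j$. By Stirling's formula,
\[
W(a;h)\ge\prod_{h_j>0}\big(f_j(G)/h_j\big)^{h_j}\big(e\sqrt{h_j}\big)^{-1}.
\]
The log-sum inequality gives $\sum_jh_j\log(h_j/f_j(G))\le\cost(X)$.

(a) As in \eqref{eq:tilt}, it suffices to bound the probability, under the tilt, that the assignment is short and $H=h$. Reveal the columns of the items gradually, from the top down, along the dyadic intervals of positions $[b\beta,(b+1)\beta)$ with $\beta\in w2^{\mathbb Z}$. Call such an interval $Q$ \emph{branching} if both its halves $Q',Q''$ meet the support of $h$. There are fewer than $|B|$ branching intervals.

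Condition on the $h(Q)$ items that fall in $Q$. We may assume that each has $d(m_j,\lambda_i)\le w^2$ for some column $j$ in $Q$, since otherwise the event has already failed. These items choose between $Q'$ and $Q''$ independently. Suppose that their log-odds lie in an interval of length $\rho_Q$. We claim that exactly $h(Q')$ of them choose $Q'$ with probability at most
\begin{equation}\label{eq:split}
\sqrt{\frac{h(Q)}{h(Q')h(Q'')}}\ \exp\big(O(1+\min(\ell,\rho_Q))\big).
\end{equation}
The bound with $\ell$ is trivial. For the other, shift all log-odds equally so that the mean count is $h(Q')$. This does not decrease the probability in question. The variance is then at least $e^{-\rho_Q}h(Q')h(Q'')/h(Q)$, and \eqref{eq:fourier} with two columns proves the claim.

The square roots in \eqref{eq:split} multiply to $\sqrt{|h|}\,e^{-s(h)}$. It remains to sum $\min(\ell,\rho_Q)$ over the branching intervals.

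Let $\beta\le w$, $b\ge1$ and $\xi=b\beta$. For $u=\log(\lambda/m)$ we have $d(m,\lambda)=m(e^u-1-u)\ge m\min(u^2,|u|)/3$. So the values $\log\lambda_i$ of the items in $Q$ lie in an interval of length $O(w/\xi+w^2/\xi^2)$. The derivative of the log-odds in $\log\lambda$ is at most the range of frequencies in $Q$, which is at most $3\xi\beta$. Hence
\[
\rho_Q=O(w\beta+w^2\beta/\xi).
\]
We consider three ranges of $\beta$.
\begin{itemize}
\item The branching intervals with $\beta>w$ are fewer than the occupied intervals of length $w$, of which there are $O(1+\len(B)/w)$. They contribute $O(\ell+w\,\len(B))$.
\item There are $O(\log\ell)$ scales with $w^{-2}\le\beta\le w$. Each has $O(1+\len(B)/\beta)$ occupied intervals, so its terms $w\beta$ sum to $O(\ell+w\,\len(B))$. The term $w^2\beta/\xi=w^2/b$ is the larger one only for $b\le w^3$, and these terms sum to $O(\ell\log\ell)$. The interval with $b=0$ contributes at most $\ell$.
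\item A branching interval with $\beta<w^{-2}$ contains two positions, so it has $\xi\ge1/2$. It contributes $O(1)$.
\end{itemize}
Adding these bounds proves (a). \qed

\section{Remaining Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:path}}
Fix an optimal pure list, with counting measure $G$. Group the windows into \emph{chunks} of $P$ consecutive windows, the last possibly smaller. In each chunk that has a sparse window, select the sites found in Step 1 for its first and last sparse windows. Since $k\ge P^2$, this selects $O(k/P^2)$ sites. They divide the list, by position, into sublists $a^b$ with counting measures $G^b$.

In a short assignment, the counts $h^b$ produced by the sublists are determined by at most $P$ integers in $[0,N]$ per site. By Lemma~\ref{lem:basic} and the pigeonhole principle, some choice of the $h^b$ satisfies
\begin{equation}\label{eq:blocks}
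\sum_b-\log\Ws(a^b;h^b)\le-\log\OPT+O(k\ell/P)=O(k\ell).
\end{equation}

\emph{Discarding sites.} Let $t$ be a selected site in the window $\cW$, and let $a^b$ be the sublist just to its left. Discard $t$ if $\dfc_\cW(G)>\ell^3$, or if $d(h^b_j,f_j(G^b))>\ell^3$ for some $j\in J_t$. By \eqref{eq:def}, applied to the whole list and to the sublists, only $O(k/\ell^2)$ sites are discarded.

At a remaining site, $f_j(G^b)=\int_{x<t}q_j\,dG-o(1)$ for $j\in J_t$, because earlier sublists are more than $w$ from $\xi_j$. By \eqref{eq:d}, $h^b_j$ is within $4\ell^3\sqrt{\phi_j}$ of this integral. So a box containing $(h^b_j)_{j\in J_t}$ is plausible, and it was listed.

Merge the sublists across discarded sites. This preserves \eqref{eq:blocks}, by supermultiplicativity. We now have a sequence of listed cuts, and the tilt of each sublist is admissible for its block.

\emph{Pricing the blocks.} A block between two cuts of the same chunk has at most $P^2$ columns. By Lemma~\ref{lem:pattern}(a), its price exceeds $-\log\Ws(a^b;h^b)$ by at most $O(|B|\log\ell)$. For every other block we use Lemma~\ref{lem:flat}(a). Since $h^b_j=\phi_j$ except in at most $2P$ columns of $B$, the excess is
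\[
O\big(|B|+w\,\len(B)\log\ell+\ell\log^2\ell+P\ell\big).
\]
Each column lies in at most two blocks. So all terms other than those with $\len(B)$ sum to $O(k\ell/P)$.

Assign each gap to the window of its left column, and count it with length $\min(g,w)$. Any window then has length at most $Pw$. The blocks of the second kind meet only the following windows.
\begin{itemize}
\item Full windows that start at or beyond position $\ell$ and are not sparse. By Cauchy--Schwarz each has length $O(w\sqrt P)$, for a total of $O(kw/\sqrt P)$.
\item Windows with a selected site, of total length $O(kw/P)$.
\item Windows in a chunk with a discarded site, of total length $O(kP^2w/\ell^2)$.
\item Windows that start below position $\ell$, and the last window, of total length $O(\ell)$.
\end{itemize}
Since $k\ge P^2$, the first total dominates. The terms with $\len(B)$ therefore sum to $O(kw^2\log\ell/\sqrt P)$. \qed

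\subsection{Proof of Lemma~\ref{lem:round}}
We first make the column sums integral and consistent. Let column $j$ be shared by two blocks whose tables give it the sums $s_1$ and $s_2$. Then $s=s_1+s_2$ is within $\sqrt{\phi_j}/\ell$ of $\phi_j$. So $\phi_j=(1+\eta)s$ with $|\eta|=O(1/(\ell\sqrt s))$ and $s\ge1/2$.

Round $(1+\eta)s_1$ at random, without bias, to an adjacent integer $s_1'$, and put $s_2'=\phi_j-s_1'$. Rescale the column in the two tables to have these sums. A zero column stays zero.

We bound the new costs by \eqref{eq:cost}, with $g_r$ equal to the old row sums. For $b=1,2$, consider the old table $b$ and put
\[
F_b=\sum_rg_rq_j(\lambda_r),\qquad D_b=\sum_rd\big(X_{rj},g_rq_j(\lambda_r)\big).
\]
A direct calculation shows that rescaling increases $D_b$ by
\[
(s_b'/s_b-1)(D_b+s_b-F_b)+d(s_b',s_b).
\]
Put $D=D_1+D_2$ and $F=F_1+F_2$, so that $D\ge d(s,F)$. By \eqref{eq:d}, the expected total increase is at most
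\[
|\eta|\big(2D+2\sqrt{sD}\big)+\eta^2s+O(1)=O(1+D/\ell).
\]
We take the better of the two possible roundings. By the equality case of \eqref{eq:cost}, the values $D$ for all shared columns sum to at most $\Pi$. So the total cost rises by $O(k+\Pi/\ell)$.

Since $s_b'\le2s_b+1$, a table that obeyed a pattern now has fluxes at most $2u_e+|B|$, and Lemma~\ref{lem:pattern}(b) applies to it. Lemma~\ref{lem:flat}(b) applies to the other tables, whose column sums are at most $\phi_j$. The errors from these two lemmas sum to $O(k\log\ell)$.

The new column sums of all the blocks add up to $\phi$. Concatenating their items and using supermultiplicativity proves the lemma. \qed

\end{document}
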